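\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\set}[1]{\mathsf{#1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\krill}{\textnormal{\textsc{KRILL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sketch-and-precondition near the Gaussian rate\\ with dimension-free sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
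\maketitle

\begin{abstract}
We analyze conjugate gradient for restricted kernel ridge regression and least squares with $k$ unknowns, preconditioned by a block sparse sign embedding (SparseStack) with $d$ rows and $\zeta$ nonzeros per column.
When $d=\order(k)$ and $\zeta$ is fixed, the preconditioned condition number can diverge as $k$ grows.
We prove that the iteration count is nevertheless bounded independently of $k$, once $\zeta$ is large enough for the target accuracy.
Fix $\rho<1$ and any $r<1$ above the Gaussian rate $\sqrt{\rho}$.
For every fixed nonsingular problem, if $d\geq k/\rho$ and $\zeta\geq C_{\rho,r}\log(2/(\varepsilon\delta))$, then with probability at least $1-\delta$ the relative energy-norm error in exact arithmetic is at most $\varepsilon$ after $\lceil\log(4/\varepsilon)/\log(1/r)\rceil$ iterations.
For this embedding, the dependence of the sparsity on $\varepsilon$ is optimal up to a factor $\log\log(1/\varepsilon)$.
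\end{abstract}

\section{Motivation}

The \krill\ method of D\'iaz, Epperly, Frangella, Tropp, and Webber \cite{DEFTW} solves kernel ridge regression (KRR) with $k$ centers by preconditioned conjugate gradient (PCG).
Its preconditioner comes from a sparse sign embedding with $d=2k$ rows.
In their experiments, the method behaves on every data set as though the embedding were Gaussian, which would reduce the error by a factor $\sqrt{k/d}$ per iteration.
They leave open how to justify this behavior and how many nonzeros $\zeta$ per column it requires.

The usual route to such a guarantee is a bound on the condition number, and the limits of this route are now known.
With $d=\order(k)$, sparsity of order $\log k$ controls the condition number \cite{Hei26}.
Sparsity of order roughly $\sqrt{\log k}$ is needed just to control the smallest singular value of the sketch \cite{BBG26,HRT26}.
Hence no condition-number argument can explain the success of a sparsity that does not grow with the problem.

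We show that PCG is not subject to this obstruction.
For the block form of the embedding, sparsity of order $\log(1/\varepsilon)$ lets PCG reach accuracy $\varepsilon$ at any fixed rate above the Gaussian one, whatever the size of the problem (Theorem~\ref{thm:main}).
The sketch can distort many directions badly, but any fixed vector has very little weight on those directions (Theorem~\ref{thm:moments}).
A lower bound shows that this sparsity is nearly necessary (Theorem~\ref{thm:lower}).

\subsection{Notation}

We write $\mat{F}^*$ for the conjugate transpose, $\norm{\cdot}$ for the Euclidean or spectral norm, and $\norm{\vec{z}}_{\mat{M}}=(\vec{z}^*\mat{M}\vec{z})^{1/2}$.
For symmetric $\mat{F}$, the spectral projector of a set $J$ is $\one_J(\mat{F})$, and $\#(\mat{F}<a)$ and $\#(\mat{F}>a)$ count the eigenvalues below and above $a$.
The letters $c,C$, with or without subscripts, denote positive constants that depend only on the parameters $\rho$ and $r$ below.
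Arithmetic is exact throughout.

\section{Algorithm and guarantees}

\subsection{\krill\ preconditioning}

Let $\mat{B}\in\real^{N\times k}$ with $k\le N$, and let $\mat{H}\in\real^{k\times k}$ be positive semidefinite (psd).
We consider a nonsingular system
\begin{equation}\label{eq:system}
\mat{M}\vec{\beta}=\vec{b},\qquad \mat{M}=\mat{B}^*\mat{B}+\mat{H}.
\end{equation}
Restricted KRR with kernel matrix $\mat{A}$ and centers $\set{S}$ is the case $\mat{B}=\mat{A}(:,\set{S})$, $\mat{H}=\mu\mat{A}(\set{S},\set{S})$, and $\vec{b}=\mat{B}^*\vec{y}$.
A diagonal shift may be added to $\mat{H}$.
Ordinary least squares is the case $\mat{H}=\mat{0}$.
The effective dimension is $d_{\rm eff}=\tr(\mat{B}\mat{M}^{-1}\mat{B}^*)\leq k$.

We use the block sparse sign embedding of Kane and Nelson \cite{KN14}, also called SparseStack \cite{CEMT25}.
Let $d=\zeta m$.
Draw matrices $\mat{S}_1,\dots,\mat{S}_\zeta\in\real^{m\times N}$ whose columns are independent, uniformly random signed basis vectors, and stack them:
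\[
\mat{\Phi}=\zeta^{-1/2}\,[\mat{S}_1;\dots;\mat{S}_\zeta]\in\real^{d\times N}.
\]
This differs slightly from the embedding in \cite{DEFTW}, where the $\zeta$ nonzeros of a column may occupy any rows.
The algorithm forms and factorizes
\[
\mat{P}=(\mat{\Phi}\mat{B})^*(\mat{\Phi}\mat{B})+\mat{H},
\]
and it runs PCG on \eqref{eq:system} with preconditioner $\mat{P}$, starting from $\vec{\beta}^{(0)}=\vec{0}$.

\subsection{Theoretical guarantees}

\begin{theorem}[Convergence with dimension-free sparsity]\label{thm:main}
Fix $\rho\in(0,1)$ and $r\in(\sqrt{\rho},1)$.
There are constants $c,C_1,\zeta_0$, depending only on $\rho$ and $r$, with the following property.
Fix any nonsingular system \eqref{eq:system}, and draw $\mat{\Phi}$ with $d\geq d_{\rm eff}/\rho$ and $\zeta\geq\zeta_0$.
With probability at least $1-\e^{-c\zeta}$, the matrix $\mat{P}$ is nonsingular and
\begin{equation}\label{eq:main}
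\norm{\vec{\beta}^{(t)}-\vec{\beta}}_{\mat{M}}\leq\bigl(2r^t+\e^{-c\zeta}\bigr)\norm{\vec{\beta}}_{\mat{M}}\qquad\text{for every }t\geq0.
\end{equation}
If $\zeta\geq C_1\log d$, the term $\e^{-c\zeta}$ can be removed from \eqref{eq:main}.
\end{theorem}

Consequently, for $\varepsilon,\delta\in(0,1)$, the relative error is at most $\varepsilon$ with probability at least $1-\delta$ once
\[
\zeta\geq C\log\frac{2}{\varepsilon\delta}\qquad\text{and}\qquad t\geq\frac{\log(4/\varepsilon)}{\log(1/r)}.
\]
With $d=2k$, rounded up to a multiple of $\zeta$, every rate $r>1/\sqrt2$ is allowed.
For fixed $\varepsilon$ and $\delta$, the sparsity is constant and the whole solve takes $\order(Nk+k^3)$ operations.
The corresponding guarantee in \cite{DEFTW} is $\order((N+k^2)k\log k)$.

The proof rests on a fact about the matrix $\mat{X}=\mat{M}^{-1/2}\mat{P}\mat{M}^{-1/2}$.
Put $J=[(1-r)^2,(1+r)^2]$, which slightly enlarges the limiting spectral interval of a Gaussian sketch.

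\begin{theorem}[Negative moments]\label{thm:moments}
Under the assumptions of Theorem~\ref{thm:main}, there is an event $\mathcal{E}$ of probability at least $1-\e^{-c_0\zeta}$ on which $\mat{X}$ is nonsingular, and
\[
\E\bigl[\one_{\mathcal{E}}\,\mat{X}^{-q}\,\one_{J^c}(\mat{X})\bigr]\preceq\e^{-c_0\zeta}\,\Id\qquad\text{for }0\leq q\leq c_0\zeta.
\]
If $\zeta\geq C_1\log d$, the whole spectrum of $\mat{X}$ lies in $J$ on $\mathcal{E}$.
\end{theorem}

In particular, $\E[\one_{\mathcal{E}}\mat{X}^{-q}]\preceq2(1-r)^{-2q}\Id$ for these $q$, with no factor that depends on the dimension.

\begin{theorem}[The sparsity must grow with the accuracy]\label{thm:lower}
Fix any $\rho,r\in(0,1)$.
There is $c>0$ with the following property.
Let $t\geq2$ and $1\le\zeta\leq ct/\log t$ be integers.
For every large $m$, there is a restricted KRR problem with $k\leq\rho d$ centers such that
$\norm{\vec{\beta}^{(t)}-\vec{\beta}}_{\mat{M}}\geq r^t\norm{\vec{\beta}}_{\mat{M}}$
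with probability tending to one as $m\to\infty$.
\end{theorem}

Since $r$ can be close to one, reaching accuracy $\varepsilon$ on all problems in $\order(\log(1/\varepsilon))$ iterations requires $\zeta=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

\section{Background and comparisons with other analyses}

\paragraph{Preconditioned conjugate gradient}
Suppose $\vec{\beta}\neq\vec{0}$, and set $\vec{v}=\mat{M}^{1/2}\vec{\beta}/\norm{\vec{\beta}}_{\mat{M}}$.
The optimality property of PCG \cite{Saa03} states that
\begin{equation}\label{eq:cg}
\frac{\norm{\vec{\beta}^{(t)}-\vec{\beta}}_{\mat{M}}}{\norm{\vec{\beta}}_{\mat{M}}}=\min_{\deg p\leq t,\ p(0)=1}\norm{p(\mat{X}^{-1})\vec{v}}.
\end{equation}
It is classical that a few outlying eigenvalues can be removed by placing roots of $p$ on them \cite{AL86}.
That argument does not apply here, because at fixed sparsity a positive fraction of the eigenvalues can be outliers (Section~\ref{sec:lower}).

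\paragraph{Sketch-and-precondition}
This approach to least squares originates in \cite{RT08}.
For Gaussian sketches, the rate $\sqrt{k/d}$ appears in \cite{MSM14,OPA19}, and Lacotte and Pilanci \cite{LP20} show that it is asymptotically optimal among preconditioned first-order methods.
The operation count $\order(Nk+k^3)$ at fixed accuracy can already be reached by composing several sketches \cite{CDDR24}.
Theorem~\ref{thm:main} obtains this count and a near-Gaussian rate from a single sparse embedding.

\paragraph{Subspace embeddings}
Nelson and Nguyen \cite{NN13} conjectured that $d=\order(k)$ and $\zeta=\order(\log k)$ suffice for constant distortion.
Cohen \cite{Coh16} proved this with an extra logarithm in $d$, and his bound is the one used in \cite{DEFTW}.
After further progress \cite{CDDR24,CDD26,Tik26}, Heidary \cite{Hei26} proved the conjecture for SparseStack.
In all of these results the sparsity grows with $k$.

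\paragraph{Subspace injections}
Tropp \cite{Tro26} and Cama\~no, Epperly, Meyer, and Tropp \cite{CEMT25} study the smallest singular value alone, and the latter conjectured that constant sparsity keeps it bounded below.
Huang, Rudelson, and Tikhomirov \cite[Cor.~1.6]{HRT26} disproved the conjecture on coordinate subspaces, so the condition number of $\mat{X}$ can indeed diverge at fixed $\zeta$.
Beretta et al.\ \cite{BBG26} located the threshold at $\sqrt{\log k}$, up to $\log\log k$ factors.
For fixed accuracy, our results operate below this threshold.

\paragraph{Borrowed techniques}
Lemma~\ref{lem:fock} splits multiplication by a random entry into parts that raise, lower, and preserve a degree, as in Heidary's proof \cite{Hei26}.
Applying this splitting to the sketch instead of its Gram matrix gives the sharp leading constant.
Sections~\ref{sec:two} and~\ref{sec:iso} use deletion arguments in the spirit of the cavity method for sparse random graphs \cite{BL10}, and Section~\ref{sec:count} uses the trace argument of Ahlswede and Winter \cite{AW02}.
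Standard matrix and concentration inequalities can be found in \cite{Bha97,BLM13}.

\section{Theoretical results}

We first deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:moments}.
The proof of Theorem~\ref{thm:moments} then has three stages.
We locate the bulk of the spectrum (Section~\ref{sec:bulk}), count the small eigenvalues (Sections~\ref{sec:two} and~\ref{sec:count}), and convert the count into a bound for each fixed vector (Section~\ref{sec:iso}).

Set $\mat{U}=\mat{B}\mat{M}^{-1/2}$ and $\mat{R}=\Id-\mat{U}^*\mat{U}\succeq\mat{0}$.
Let $\vec{u}_j^*$ be the rows of $\mat{U}$, and let $\ell_j=\norm{\vec{u}_j}^2$.
Then $\ell_j\leq1$, $\sum_j\ell_j=d_{\rm eff}\leq\rho d$, and
\[
\mat{X}=\mat{U}^*\mat{\Phi}^*\mat{\Phi}\mat{U}+\mat{R}=\frac1\zeta\sum_{b=1}^\zeta\mat{X}_b,\qquad \mat{X}_b=\mat{U}^*\mat{S}_b^*\mat{S}_b\mat{U}+\mat{R}.
\]
We write $\theta=\zeta^{-1/2}$.
Until Section~\ref{sec:lower}, we increase $\zeta_0$ whenever needed.
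This also makes $d\geq\zeta$ large.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $p_t$ be the Chebyshev polynomial for $[(1+r)^{-2},(1-r)^{-2}]$, scaled so that $p_t(0)=1$.
Then $|p_t(1/x)|\leq2r^t$ for $x\in J$.
Moreover, $p_t(1/x)=\prod_{i=1}^t(1-x_i/x)$ with $x_i\in J$.
Hence $|p_t(1/x)|\leq1$ above $J$, and $|p_t(1/x)|\leq(4/x)^t$ below $J$.

Put $T=\lfloor c_0\zeta/8\rfloor$.
On $\mathcal{E}$, the error \eqref{eq:cg} is at most $2r^t+\sqrt Z$ for every $t\leq T$, where
\[
Z=\vec{v}^*(\Id+16^T\mat{X}^{-2T})\one_{J^c}(\mat{X})\vec{v}.
\]
Theorem~\ref{thm:moments} gives $\E[\one_{\mathcal{E}}Z]\leq2\e^{-c_0\zeta/2}$.
By Markov's inequality, $\mathcal{E}$ occurs and $Z\leq\e^{-c_0\zeta/4}$ with probability at least $1-3\e^{-c_0\zeta/4}$.
The error is nonincreasing in $t$, so for $t>T$ it is at most $2r^T+\sqrt Z\leq\e^{-c\zeta}$.
If $\zeta\geq C_1\log d$, the spectrum lies in $J$ on $\mathcal{E}$, and the bound $2r^t$ holds for all $t$. \qed

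\subsection{The bulk of the spectrum}\label{sec:bulk}

A \emph{cell} is a pair $\kappa=(b,j)$.
Write $\vec{u}_\kappa=\vec{u}_j$, and let $\vec{\psi}_\kappa\in\real^d$ be column $j$ of $\mat{S}_b$, placed in the rows of block $b$.
Thus $\mat{\Phi}\mat{U}=\theta\sum_\kappa\vec{\psi}_\kappa\vec{u}_\kappa^*$.
Let $E_\kappa$ denote averaging over $\vec{\psi}_\kappa$, and let $Q_\kappa=1-E_\kappa$.

For a random vector, put $\norm{\vec{f}}_2^2=\E\norm{\vec{f}}^2$.
There is an orthogonal decomposition $\vec{f}=\sum_{\set{T}}\vec{f}_{\set{T}}$ over sets of cells, where $\vec{f}_{\set{T}}=\prod_{\kappa\in\set{T}}Q_\kappa\prod_{\kappa\notin\set{T}}E_\kappa\vec{f}$.
We say that $\vec{f}$ has degree at most $n$ if only sets with $|\set{T}|\leq n$ occur.
In that case $\sum_\kappa\norm{Q_\kappa\vec{f}}_2^2\leq n\norm{\vec{f}}_2^2$.

\begin{lemma}\label{lem:fock}
Suppose $\sum_j\ell_j\leq\rho'd$ for some $\rho'>0$.
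If $\vec{f}$ takes values in $\real^k$, has degree at most $n$, and satisfies $\norm{\vec{f}}_2=1$, then
\[
\bigl|(\E\,\vec{f}^*\mat{X}\vec{f})^{1/2}-1\bigr|\leq\sqrt{\rho'}+4\sqrt{n/\zeta}.
\]
\end{lemma}

\begin{proof}
Since $\E\vec{\psi}_\kappa=\vec{0}$, we have $\mat{\Phi}\mat{U}\vec{f}=(\mathcal{A}_++\mathcal{A}_-+\mathcal{A}_0)\vec{f}$, where
\[
\mathcal{A}_+\vec{f}=\theta\sum_\kappa\vec{\psi}_\kappa\vec{u}_\kappa^*E_\kappa\vec{f},\quad
\mathcal{A}_-\vec{f}=\theta\sum_\kappa E_\kappa[\vec{\psi}_\kappa\vec{u}_\kappa^*\vec{f}],\quad
\mathcal{A}_0\vec{f}=\theta\sum_\kappa Q_\kappa[\vec{\psi}_\kappa\vec{u}_\kappa^*Q_\kappa\vec{f}].
\]
The coordinates of $\sqrt m\,\vec{\psi}_\kappa$ in its block are centered and orthonormal.
Bessel's inequality therefore gives, for scalar $g$,
\begin{equation}\label{eq:bessel}
\norm{E_\kappa[\vec{\psi}_\kappa g]}_2^2\leq m^{-1}\norm{Q_\kappa g}_2^2.
\end{equation}

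\emph{The raising part.}
Put $g_\kappa=\vec{u}_\kappa^*E_\kappa\vec{f}$.
The diagonal terms of $\norm{\mathcal{A}_+\vec{f}}_2^2$ sum to $\norm{\mat{U}\vec{f}}_2^2-\theta^2\sum_\kappa\norm{\vec{u}_\kappa^*Q_\kappa\vec{f}}_2^2$, and the subtracted term is at most $n/\zeta$.
Cells in different blocks contribute no cross term.
For distinct cells $\kappa,\iota$ in one block, independence and \eqref{eq:bessel} give
\[
\bigl|\E[\vec{\psi}_\kappa^*\vec{\psi}_\iota\, g_\kappa g_\iota]\bigr|
=\bigl|\E\langle E_\kappa[\vec{\psi}_\kappa g_\iota],E_\iota[\vec{\psi}_\iota g_\kappa]\rangle\bigr|
\leq\frac{\norm{\vec{u}_\iota^*Q_\kappa\vec{f}}_2^2+\norm{\vec{u}_\kappa^*Q_\iota\vec{f}}_2^2}{2m}.
\]
The cross terms thus total at most $\theta^2n/m=n/d$.
It follows that $\norm{\mathcal{A}_+\vec{f}}_2^2+\norm{\mat{R}^{1/2}\vec{f}}_2^2$ is within $2n/\zeta$ of one.

\emph{The lowering part.}
The adjoint is $\mathcal{A}_-^*\vec{a}=\theta\sum_\kappa\vec{u}_\kappa\vec{\psi}_\kappa^*E_\kappa\vec{a}$.
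Suppose $\vec{a}$ has degree at most $n$.
The diagonal terms of $\norm{\mathcal{A}_-^*\vec{a}}_2^2$ total at most $\theta^2m^{-1}\sum_j\ell_j\norm{\vec{a}}_2^2\leq\rho'\norm{\vec{a}}_2^2$.
With $\alpha_\kappa(i,i')=E_\kappa[\psi_\kappa(i)a_{i'}]$, the cross terms equal
\[
\theta^2\sum_{i,i'}\sum_{\kappa\neq\iota}\vec{u}_\kappa^*\vec{u}_\iota\;\E[\alpha_\kappa(i,i')\,\alpha_\iota(i',i)].
\]
For fixed $i,i'$, only cells $\kappa$ in the block of $i$ and cells $\iota$ in the block of $i'$ contribute.
The coefficient matrix is then $\mat{U}\mat{U}^*$ or its off-diagonal part, so it has norm at most one.
By Cauchy--Schwarz and \eqref{eq:bessel}, the cross terms total at most $\theta^2\sum_{\kappa,i,i'}\norm{\alpha_\kappa(i,i')}_2^2\leq(n/d)\norm{\vec{a}}_2^2$.
Taking $\vec{a}=\mathcal{A}_-\vec{f}$ yields $\norm{\mathcal{A}_-\vec{f}}_2\leq\sqrt{\rho'+n/d}$.

\emph{The preserving part.}
The $\set{T}$-component of $\mathcal{A}_0\vec{f}$ is an orthogonal projection of $\theta\sum_{\kappa\in\set{T}}\vec{\psi}_\kappa\vec{u}_\kappa^*\vec{f}_{\set{T}}$.
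Cauchy--Schwarz within each block bounds the squared norm of this vector by $\theta^2|\set{T}|\norm{\vec{f}_{\set{T}}}^2$.
Hence $\norm{\mathcal{A}_0\vec{f}}_2\leq\sqrt{n/\zeta}$.

Finally, apply the triangle inequality to the vector $(\mat{\Phi}\mat{U}\vec{f},\mat{R}^{1/2}\vec{f})$.
\end{proof}

We also need a second moment.
If $\norm{\mat{V}}\leq1$ and $\mat{V}$ has rows $\vec{v}_j^*$, then
\begin{equation}\label{eq:second}
\E\bigl(\mat{V}^*(\mat{S}_b^*\mat{S}_b-\Id)\mat{V}\bigr)^2
=\frac1m\sum_{j\neq l}\bigl(\norm{\vec{v}_l}^2\vec{v}_j\vec{v}_j^*+(\vec{v}_j^*\vec{v}_l)\vec{v}_j\vec{v}_l^*\bigr)
\preceq\frac{\norm{\mat{V}}_{\rm F}^2+1}{m}\,\mat{V}^*\mat{V}.
\end{equation}
In particular, $\E\norm{\mat{X}-\Id}_{\rm F}^2\leq d+1$.

\begin{proposition}\label{prop:bulk}
We have $\E\one_{J^c}(\mat{X})\preceq\e^{-c_1\zeta}\Id$ and $\E\tr\one_{J^c}(\mat{X})\leq d\,\e^{-c_1\zeta}$.
If $\mat{W}$ is the average of $T\geq(1-\rho)\zeta/5$ of the matrices $\mat{X}_b$, then
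\begin{equation}\label{eq:upper}
\E\tr(\mat{W}-\Id)^{2T+2}\leq C^Td.
\end{equation}
\end{proposition}

\begin{proof}
Multiplication by $\mat{X}$ raises the degree by at most two.
Let $\vec{f}$ have degree at most two, and let $p$ be a polynomial of degree $q$.
Then $p(\mat{X})\vec{f}$ is unchanged if we compress $\mat{X}$ to the random vectors of degree at most $2q+2$.
Lemma~\ref{lem:fock} locates the spectrum of the compression, so
\begin{equation}\label{eq:poly}
\norm{p(\mat{X})\vec{f}}_2\leq\norm{\vec{f}}_2\,\max\Bigl\{|p(x)|:|\sqrt x-1|\leq\sqrt{\rho'}+4\sqrt{(2q+2)/\zeta}\Bigr\}.
\end{equation}
Take $\rho'=\rho$ and $q=\lfloor c\zeta\rfloor$, with $c$ so small that the constraint implies $|\sqrt x-1|\leq(\sqrt\rho+r)/2$.
The polynomial $p(x)=((x-1-r^2)/(2r))^q$ has modulus at least one outside $J$, while the maximum in \eqref{eq:poly} is at most $\e^{-c\zeta}$.
Constant vectors $\vec{f}$ give the first claim.
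Summing over the columns $\vec{f}$ of $\mat{X}-\Id$ gives the second, since $|x-1|\geq r$ outside $J$.

For \eqref{eq:upper}, apply \eqref{eq:poly} to the embedding formed by the $T$ blocks, with $\rho'=\rho\zeta/T$ and $p(x)=(x-1)^T$.
Sum over the columns $\vec{f}$ of $\mat{W}-\Id$, and use \eqref{eq:second}.
\end{proof}

\subsection{Two blocks on a small subspace}\label{sec:two}

Proposition~\ref{prop:bulk} does not distinguish mild outliers from tiny eigenvalues.
The next lemma is the source of decay near zero.

\begin{lemma}\label{lem:two}
There are absolute constants $\rho_0,C$ with the following property.
Let $\mat{V}\in\real^{N\times s}$ have orthonormal columns, with $s\leq\rho_0m$, and let $\mat{Y}=[\mat{S}_1\mat{V};\mat{S}_2\mat{V}]$.
Then $\E\tr(\mat{Y}^*\mat{Y}+\eta\Id)^{-1}\leq Cs$ for $m^{-1/7}\leq\eta\leq1$.
\end{lemma}

\begin{proof}
For a $2m\times s$ matrix $\mat{Z}$, define
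\[
\mat{G}(\mat{Z})=(\mat{Z}^*\mat{Z}+\eta\Id)^{-1},\quad
\mat{\Pi}(\mat{Z})=\Id-\mat{Z}\mat{G}(\mat{Z})\mat{Z}^*,\quad
\alpha(\mat{Z})=\frac1m\sum_{i>m}\frac1{\Pi_{ii}(\mat{Z})+\eta}.
\]
Let $\mat{Y}_0=\sum_j\vec{\phi}_j\vec{v}_j^*$ be $\mat{Y}$ with its first row set to zero, where $\vec{\phi}_j$ is column $j$ of $[\mat{S}_1;\mat{S}_2]$ with its first entry set to zero.
Let $\mathcal{H}_j$ be the event that column $j$ of $\mat{S}_1$ has its nonzero in row one.
Put
\[
\Sigma=\sum_j\E[\vec{v}_j^*\mat{G}(\mat{Y}_0)\vec{v}_j\mid\mathcal{H}_j],\qquad\bar\alpha=\E\alpha(\mat{Y}).
\]
Since $\mat{G}(\mat{Y})\preceq\mat{G}(\mat{Y}_0)$, symmetry among the rows gives $\E\tr\mat{G}(\mat{Y})\leq\Sigma$.

If $\vec{r}^*$ is the first row of $\mat{Y}$, then $1/\Pi_{11}(\mat{Y})=1+\vec{r}^*\mat{G}(\mat{Y}_0)\vec{r}$.
Averaging over the signs in this row and using symmetry again, we get $\bar\alpha\leq1+\Sigma/m$.
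We will show that
\begin{equation}\label{eq:closure}
\Sigma\leq Cs(\bar\alpha+1).
\end{equation}
For small $\rho_0$, these two inequalities imply $\Sigma\leq4Cs$, which proves the lemma.

Let $\mat{Y}_j=\mat{Y}_0-\vec{\phi}_j\vec{v}_j^*$, which is independent of column $j$ of $[\mat{S}_1;\mat{S}_2]$, and set
\[
\gamma_j=\vec{v}_j^*\mat{G}(\mat{Y}_j)\vec{v}_j,\quad
\beta_j=\vec{\phi}_j^*\mat{Y}_j\mat{G}(\mat{Y}_j)\vec{v}_j,\quad
\pi_j=\vec{\phi}_j^*\mat{\Pi}(\mat{Y}_j)\vec{\phi}_j.
\]
With $D_j=(1+\beta_j)^2+\gamma_j\pi_j$, the Woodbury formula gives
\begin{equation}\label{eq:woodbury}
\vec{v}_j^*\mat{G}(\mat{Y}_0)\vec{v}_j=\frac{\gamma_j}{D_j},\qquad
\tau_j\coloneqq\vec{\phi}_j^*\mat{Y}_0\mat{G}(\mat{Y}_0)\vec{v}_j=1-\frac{1+\beta_j}{D_j}.
\end{equation}
Note that $\sum_j\tau_j=\tr(\mat{Y}_0\mat{G}(\mat{Y}_0)\mat{Y}_0^*)\leq s$ and $|\tau_j|\leq\eta^{-1/2}$.

Changing the sign of $\vec{\phi}_j$ changes the sign of $\beta_j$ and preserves $\gamma_j,\pi_j$.
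As a function of $\beta_j\in[-\frac12,\frac12]$, the quantity $\tau_j=1-\re(1+\beta_j+\mathrm{i}\sqrt{\gamma_j\pi_j})^{-1}$ has second derivative at most $16$ in modulus.
Using $|\tau_j|\le\eta^{-1/2}$ when $|\beta_j|>\frac12$, we obtain
\[
\E\tau_j\geq\E\frac{\gamma_j\pi_j}{1+\gamma_j\pi_j}-8\eta^{-1/2}\,\E\beta_j^2.
\]
Because $\E\vec{\phi}_j\vec{\phi}_j^*\preceq\Id/m$, we have $\E\beta_j^2\leq\norm{\vec{v}_j}^2/(m\eta)$.
Given $\mat{Y}_j$, the nonnegative variable $\norm{\vec{\phi}_j}^2-\pi_j$ has mean at most $s/m\leq\frac14$.
Since $\norm{\vec{\phi}_j}\ge1$, we have $\pi_j\geq\frac12$ with conditional probability at least $\frac12$.
Summing over $j$ gives
\begin{equation}\label{eq:sumrule}
\sum_j\E\min(\gamma_j,1)\leq Cs.
\end{equation}

On $\mathcal{H}_j$, the vector $\vec{\phi}_j$ is a uniformly random signed basis vector of the second block.
Then $\beta_j^2\leq\gamma_j$, so $\gamma_j/D_j\leq4\gamma_j$ when $\gamma_j\leq\frac14$.
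In all cases $\gamma_j/D_j\leq\min(1/\pi_j,1/\eta)$.
Thus $\gamma_j/D_j\leq8\min(\gamma_j,1)/(\pi_j+\eta)$, and
\[
\Sigma\leq8\sum_j\E[\min(\gamma_j,1)\,\alpha(\mat{Y}_j)].
\]

It remains to replace $\alpha(\mat{Y}_j)$ by $\bar\alpha$.
We have $\mat{\Pi}(\mat{Z})=\eta(\mat{Z}\mat{Z}^*+\eta\Id)^{-1}$ and $\norm{\mat{\Pi}(\mat{Z})\mat{Z}}\leq\sqrt\eta/2$.
By the resolvent identity, adding $\vec{\phi}\vec{v}^*$ to $\mat{Z}$ changes $\mat{\Pi}$ by at most $\norm{\vec{\phi}}\norm{\vec{v}}/\sqrt\eta$ in trace norm.
Zeroing a row changes $\mat{\Pi}$ by a matrix of rank at most two and norm at most one.
The function $\alpha$ changes by at most $(m\eta^2)^{-1}$ times the trace-norm change in $\mat{\Pi}$.
The Efron--Stein inequality now gives $\operatorname{Var}\alpha(\mat{Y})\leq Cs/(m^2\eta^5)$, and hence
\[
\E|\alpha(\mat{Y}_j)-\bar\alpha|\leq Cm^{-1/2}\eta^{-5/2}\leq C\eta.
\]
Together with \eqref{eq:sumrule} and $\gamma_j\leq\norm{\vec{v}_j}^2/\eta$, this proves \eqref{eq:closure}.
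\end{proof}

\subsection{Counting the small eigenvalues}\label{sec:count}

In this subsection and the next, we assume $\zeta\leq C_1\log d$, where $C_1=2/c_1$.
We reserve the first block for later use, and we put $\mat{X}^-=\zeta^{-1}\sum_{b\geq2}\mat{X}_b\preceq\mat{X}$.

\begin{proposition}\label{prop:count}
There are constants $c_2,\lambda_0>0$ such that $\E\,\#(\mat{X}^-<\lambda)\leq d\lambda^{c_2\zeta}$ for $d^{-1/4}\leq\lambda\leq\lambda_0$.
\end{proposition}

\begin{proof}
We use two general facts.
First, let $\mat{F},\mat{W}$ be psd, and let $0<a,a'\leq1\leq K$.
Let $\set{L}$ be the spectral subspace of $\mat{F}$ for $[0,a)$, and let $\mat{W}_{\set{L}}$ be the compression of $\mat{W}$ to $\set{L}$.
Then
\begin{equation}\label{eq:repair}
\#\Bigl(\mat{F}+\mat{W}<\frac{aa'}{9K}\Bigr)\leq\#(\mat{W}_{\set{L}}<a')+\#(\mat{W}>K).
\end{equation}
Indeed, let $\mat{W}'=\mat{W}\one_{[0,K]}(\mat{W})$.
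The right side of \eqref{eq:repair} bounds $\#(\mat{W}'_{\set{L}}<a')$.
Suppose $\vec{x}=\vec{x}_{\set{L}}+\vec{x}_\perp$ is orthogonal to the corresponding eigenvectors, and let $\nu^2=\vec{x}^*(\mat{F}+\mat{W})\vec{x}$.
Then $\sqrt a\norm{\vec{x}_\perp}\leq\nu$ and $\sqrt{a'}\norm{\vec{x}_{\set{L}}}\leq\nu+\sqrt K\norm{\vec{x}_\perp}$.
So $\norm{\vec{x}}\leq3\nu\sqrt{K/(aa')}$, and the minimax principle gives \eqref{eq:repair}.

Second, let $\mat{F}$ be a nonnegative combination of the $\mat{X}_b$ with total weight at most two.
Then
\begin{equation}\label{eq:conc}
\mathbb{P}\bigl\{\#(\mat{F}<a)>\E\,\#(\mat{F}<4a)+u\bigr\}\leq\exp(-cau^2/d).
\end{equation}
To see this, write $\mat{F}=\mat{Z}^*\mat{Z}$, where $\mat{Z}$ stacks multiples of the $\mat{S}_b\mat{U}$ and $\mat{R}^{1/2}$.
Choose an $a^{-1/2}$-Lipschitz function $g$ with $\one_{[0,\sqrt a]}\leq g\leq\one_{[0,2\sqrt a)}$.
Changing column $j$ of $\mat{\Phi}$ changes $\mat{Z}$ by a rank-one matrix of norm at most $C\sqrt{\ell_j}$.
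By Mirsky's inequality, $\sum_ig(\sigma_i(\mat{Z}))$ changes by at most $C\sqrt{\ell_j/a}$.
McDiarmid's inequality gives \eqref{eq:conc}.

Now let $\mat{W}_1=\mat{X}_2+\mat{X}_3$.
Let $\mat{W}_2$ be the average of the next $T=\lfloor(1-\rho)\zeta/4\rfloor$ blocks.
Let $\mat{F}_0$ be the average of the later blocks, of which there are at least $(1+\rho)\zeta/2$.
With $\mat{F}_1=\mat{F}_0+\mat{W}_1/\zeta$, we have $\mat{X}^-\succeq c(\mat{F}_1+\mat{W}_2)$.

Fix $\eta\in[d^{-1/10},\eta_0]$, where $\eta_0$ is a small constant.
We call an event \emph{negligible} if its probability is at most $\exp(-d^{1/3})$.
On such events we use the deterministic bound $\#(\mat{F}_0<\frac12)\leq\#(\mat{R}<\frac12)\leq2d$.

\emph{Step 1.}
Apply Proposition~\ref{prop:bulk} to $\mat{F}_0$, with $2\rho/(1+\rho)<1$ in place of $\rho$.
There is a constant $a_0\leq\frac18$ with $\E\,\#(\mat{F}_0<4a_0)\leq d\,\e^{-c\zeta}$.
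By \eqref{eq:conc}, the spectral subspace $\set{L}$ of $\mat{F}_0$ for $[0,a_0)$ has dimension at most $\rho_0m$ outside a negligible event.

\emph{Step 2.}
Put $a_1=a_0\eta^3/36$.
We claim that
\begin{equation}\label{eq:step2}
\E\,\#(\mat{F}_1<4a_1)\leq Cm\eta.
\end{equation}
If $\eta\geq1/\zeta$, this follows from Step 1.
Otherwise, apply \eqref{eq:repair} to $\mat{F}_0$ and $\mat{W}_1/\zeta$ with $a=a_0$, $a'=\eta/\zeta$, and $K=1/\eta$:
\[
\#(\mat{F}_1<4a_1)\leq\#((\mat{W}_1)_{\set{L}}<\eta)+\#(\mat{W}_1>\zeta/\eta).
\]
By \eqref{eq:second}, $\E\norm{\mat{W}_1-2\Id}_{\rm F}^2\leq C\zeta^2m$, so the last term has mean at most $Cm\eta^2$.

For the other term, condition on $\mat{F}_0$.
Factor the restriction of $\mat{U}$ to $\set{L}$ as $\mat{V}\mat{C}$, where $\mat{V}$ has at most $\dim\set{L}$ orthonormal columns and $\norm{\mat{C}}\leq1$.
With $\mat{Y}=[\mat{S}_2\mat{V};\mat{S}_3\mat{V}]$, we have $(\mat{W}_1)_{\set{L}}-\eta\Id\succeq\mat{C}^*(\mat{Y}^*\mat{Y}-\eta\Id)\mat{C}$.
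Therefore
\[
\#((\mat{W}_1)_{\set{L}}<\eta)\leq\#(\mat{Y}^*\mat{Y}<\eta)\leq2\eta\tr(\mat{Y}^*\mat{Y}+\eta\Id)^{-1},
\]
and Lemma~\ref{lem:two} proves \eqref{eq:step2}.

\emph{Step 3.}
By \eqref{eq:step2} and \eqref{eq:conc} with $u=m\eta$, the spectral subspace $\set{L}'$ of $\mat{F}_1$ for $[0,a_1)$ has dimension at most $Cm\eta$ outside a negligible event.
Condition on such an $\mat{F}_1$.
For each block in $\mat{W}_2$, let $\mat{Q}_b=\one_{[0,1/2)}((\mat{X}_b)_{\set{L}'})$.
Then $\mat{Q}_b\preceq4((\mat{X}_b)_{\set{L}'}-\Id)^2$, so \eqref{eq:second} gives $\E\mat{Q}_b\preceq p\Id$ with $p=C\eta<1$.
It follows that $\E\exp(\log(1/p)\mat{Q}_b)\preceq2\Id$.

Since $(\mat{X}_b)_{\set{L}'}\succeq(\Id-\mat{Q}_b)/2$, repeated use of the Golden--Thompson inequality gives
\[
\E\,\#\bigl((\mat{W}_2)_{\set{L}'}<\tfrac14\bigr)\leq\E\,\#\Bigl(\sum_b\mat{Q}_b>\frac T2\Bigr)
\leq p^{T/2}\,\E\tr\exp\Bigl(\log(1/p)\sum_b\mat{Q}_b\Bigr)\leq d\,(4p)^{T/2}.
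\]
Also, $\E\,\#(\mat{W}_2>1/\eta)\leq d(C\eta)^{2T}$ by \eqref{eq:upper}.
Apply \eqref{eq:repair} with $a=a_1$, $a'=\frac14$, and $K=1/\eta$ to obtain
\[
\E\,\#(\mat{X}^-<c\eta^4)\leq2d(C\eta)^{T/2}+2d\exp(-d^{1/3}).
\]
The first term dominates, because $T\log(1/\eta)\leq C\log^2d$.
Setting $\lambda=c\eta^4$ completes the proof.
\end{proof}

\subsection{From the eigenvalue count to a fixed vector}\label{sec:iso}

Even a few small eigenvalues could slow PCG if their eigenvectors aligned with the initial error.
We now rule this out.

\begin{proposition}\label{prop:iso}
There are constants $c_3\in(0,\frac14]$ and $\lambda_1\in(0,\min(\lambda_0,\frac12)]$ such that
\[
\E\one_{[0,\lambda]}(\mat{X})\preceq(\lambda^{c_3\zeta}+d^{-c_3})\Id\qquad\text{for }d^{-c_3}\leq\lambda\leq\lambda_1.
\]
\end{proposition}

\begin{proof}
Fix a real unit vector $\vec{v}$, and put $\Lambda=\lambda^{1/5}$.
Let $z=\sigma+\mathrm{i}\eta$ with $0\leq\sigma\leq\lambda$ and $0<\eta\leq\lambda$.
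Set $\mat{Y}=\mat{\Phi}\mat{U}$, $\vec{x}=(\mat{X}-z\Id)^{-1}\vec{v}$, and $\vec{a}=\mat{Y}\vec{x}$.
We write $A\prec B$ if $A\leq(\zeta/\eta)^CB$.
Our goal is the inequality
\begin{equation}\label{eq:goal}
\E\norm{\vec{x}}^2\leq C\Lambda^{-4}\,\E\,\vec{x}^*\mat{X}\vec{x}+(\zeta/\eta)^{C_2}\omega,\qquad\omega\coloneqq\Lambda^{\min(c_2,1)\zeta}+d^{-1/3}.
\end{equation}

\emph{Step 1: Removing one entry.}
View $\real^k$ and $\real^d$ as orthogonal subspaces of $\real^{k+d}$, and let $\vec{e}_i$ be the basis vectors of $\real^d$.
With $\mat{G}=(\mat{X}-z\Id)^{-1}$, define
\[
\cG=\begin{pmatrix}\mat{R}-z\Id&\mat{Y}^*\\\mat{Y}&-\Id\end{pmatrix}^{-1}
=\begin{pmatrix}\mat{G}&\mat{G}\mat{Y}^*\\\mat{Y}\mat{G}&\mat{Y}\mat{G}\mat{Y}^*-\Id\end{pmatrix}.
\]
This matrix is complex symmetric, and $\norm{\cG}\leq C/\eta$ for any real $\mat{Y}$ and psd $\mat{R}$.

Let column $j$ of $\mat{S}_1$ have sign $\epsilon_j$ and lie in row $h_j$.
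From now on, $i$ ranges over the rows of the first block.
The load of row $i$ is $n_i=\sum_{j:h_j=i}\ell_j$.
Since $\E\e^{n_i}\leq\e^{2\zeta}$ and $\Lambda$ is small,
\begin{equation}\label{eq:load}
\E\max_in_i\leq C\log d,\qquad\E\bigl[(1+n_i)\one\{n_i>\zeta/\Lambda-1\}\bigr]\leq\Lambda^\zeta.
\end{equation}

Fix $j$, and suppress it from the notation: $\vec{u}=\vec{u}_j$, $\ell=\ell_j$, $\epsilon=\epsilon_j$, and $\vec{e}=\vec{e}_{h_j}$.
Define $\cG'$ like $\cG$, using $\mat{Y}'=\mat{Y}-\theta\epsilon\vec{e}\vec{u}^*$.
Then $\cG'$ is independent of $(\epsilon_j,h_j)$, and
\begin{equation}\label{eq:resolvent}
\cG'-\cG=\theta\epsilon\,\cG'(\vec{u}\vec{e}^*+\vec{e}\vec{u}^*)\cG=\theta\epsilon\,\cG(\vec{u}\vec{e}^*+\vec{e}\vec{u}^*)\cG'.
\end{equation}
Introduce the scalars
\begin{gather*}
\xi=\vec{u}^*\cG\vec{v},\qquad a=\vec{e}^*\cG\vec{v},\qquad\xi'=\vec{u}^*\cG'\vec{v},\qquad a'=\vec{e}^*\cG'\vec{v},\\
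\gamma=\vec{u}^*\cG'\vec{u},\qquad\beta=\vec{u}^*\cG'\vec{e},\qquad\pi=-\vec{e}^*\cG'\vec{e}.
\end{gather*}
Thus $\xi=\vec{u}_j^*\vec{x}$ and $a=a_{h_j}$, while $|\gamma|\prec\ell$ and $|\beta|,|\pi|\prec1$.
From \eqref{eq:resolvent},
\begin{equation}\label{eq:twoeq}
\xi'=\xi+\theta\epsilon(\gamma a+\beta\xi),\qquad a'=a+\theta\epsilon(\beta a-\pi\xi),
\end{equation}
and also
\begin{equation}\label{eq:crude}
|\xi|\prec|\xi'|+\ell|a'|,\qquad|a|\prec|\xi'|+|a'|,\qquad\norm{(\cG-\cG')\vec{v}}\prec|\xi'|+\sqrt\ell\,|a'|.
\end{equation}

Write $\xi=\xi_++\epsilon\xi_-$ and $a=a_++\epsilon a_-$, where $\xi_\pm$ and $a_\pm$ do not depend on $\epsilon$.
The parts of \eqref{eq:twoeq} that are odd in $\epsilon$ give
\begin{equation}\label{eq:odd}
\xi_-=-\theta(\gamma a_++\beta\xi_+),\qquad a_-=\theta(\pi\xi_+-\beta a_+).
\end{equation}
Let $D=(1+\theta\beta)^2+\theta^2\gamma\pi$.
Substitute \eqref{eq:odd} into the even parts of \eqref{eq:twoeq}, and use \eqref{eq:crude} for both values of $\epsilon$:
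\[
|D\xi_+-\xi'|\prec|\beta|(|\xi'|+\ell|a'|),\qquad|Da_+-a'|\prec|\beta|(|\xi'|+|a'|).
\]
When $\epsilon=1$, we have $D=\det(\cG'\cG^{-1})$.
By \eqref{eq:resolvent}, both $D$ and $1/D$ are determinants of rank-two perturbations of the identity with norm $\prec1$.
So $|D|,1/|D|\prec1$.
With $\delta_j=|\beta||\xi'||a'|+|\beta|^2|\xi'|^2+\ell|\beta|^2|a'|^2$, we conclude that
\begin{equation}\label{eq:fine}
\begin{gathered}
|\xi_+|^2\prec|\xi'|^2+\delta_j,\qquad|\xi'|^2\prec|\xi_+|^2+\delta_j,\qquad|a_+|^2\prec|a'|^2+\delta_j,\\
|\beta||\xi_+||a_+|+|\beta|^2|\xi_+|^2\prec\delta_j.
\end{gathered}
\end{equation}

\emph{Step 2: The terms $\delta_j$ are small.}
We claim that $\sum_j\E\delta_j\prec d^{-1/3}$.
By \eqref{eq:twoeq} and \eqref{eq:load},
\[
\sum_j\E|\xi'|^2\prec\E\bigl[\norm{\vec{x}}^2+\norm{\vec{a}}^2\max_in_i\bigr]\prec\log d.
\]
The averages of $|a'|^2$ and $|\beta|^2$ over $h_j$ are $\prec1/d$ and $\prec\ell/d$.
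Hence the first two terms of $\delta_j$ contribute $\prec\sqrt{\log d/d}$ in total.
The third contributes
\[
\frac1m\,\E\sum_j\sum_i\ell_j\,|\vec{e}_i^*\cG'\vec{u}_j|^2\,|\vec{e}_i^*\cG'\vec{v}|^2.
\]
Use $|\vec{e}_i^*\cG'\vec{v}|^2\leq2|a_i|^2+2|\vec{e}_i^*(\cG'-\cG)\vec{v}|^2$.
By \eqref{eq:crude}, the second part contributes $\prec\log d/d$.
For the first part, \eqref{eq:resolvent} gives
\[
\sum_j\ell_j|\vec{e}_i^*\cG'\vec{u}_j|^2\prec\sum_j\ell_j\bigl(|\vec{e}_i^*\cG\vec{u}_j|^2+|\vec{e}_i^*\cG\vec{e}_{h_j}|^2\bigr)\prec1+\max_{i'}n_{i'}.
\]
This part also contributes $\prec\log d/d$, and the claim follows.

\emph{Step 3: Replacing $\gamma$ and $\pi$ by regular values.}
Let $\mat{L}=\one_{[0,\Lambda)}(\mat{X}^-)$ and $s=\tr\mat{L}$.
This projector is independent of the first block, and $\E s\leq d\omega$ by Proposition~\ref{prop:count}.
A tilde indicates that $\mat{R}$ has been replaced by $\mat{R}+\mat{L}$.
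After this replacement, the matrix $\mat{Y}^*\mat{Y}+\mat{R}+\mat{L}$ is at least $\Lambda\Id$, however the first block is altered.
The eigenvalues of its resolvent at $z$ therefore have modulus at most $2/\Lambda$ and argument in $[0,\arctan1]$.
Hence
\begin{equation}\label{eq:gamma}
0\leq\re\tilde\gamma\leq2\ell/\Lambda,\qquad|\tilde\gamma|^2\leq(3/\Lambda)\re\tilde\gamma.
\end{equation}
Let $\vec{r}'$ be row $h_j$ of $\mat{Y}'$.
By the Sherman--Morrison formula, $\tilde\pi=1/(1+g)$, where $g$ is the quadratic form of such a resolvent at $\vec{r}'$.
Thus $\re\tilde\pi\geq0$ always, and
\begin{equation}\label{eq:pi}
\re\tilde\pi\geq\Lambda^2/5\qquad\text{if }\norm{\vec{r}'}^2\leq1/\Lambda.
\end{equation}
Next, $\cG'-\tilde\cG'=\tilde\cG'\mat{L}(\Id+\cG')\mat{L}\tilde\cG'$, which gives $|\gamma-\tilde\gamma|\prec\norm{\mat{L}\tilde\cG'\vec{u}}^2$ and $|\pi-\tilde\pi|\prec\norm{\mat{L}\tilde\cG'\vec{e}}^2$.
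Define
\[
f_j=|\pi-\tilde\pi|+\one\{\norm{\vec{r}'}^2>1/\Lambda\}+\one\{n_{h_j}>\zeta/\Lambda\}.
\]
We claim that
\begin{equation}\label{eq:rare}
\sum_j\E\bigl[f_j|\xi_+|^2\bigr]\prec\omega,\qquad\sum_j\E\bigl[|\gamma-\tilde\gamma|\,|a_+|^2\bigr]\prec\omega.
\end{equation}

For the first bound, let $\bar f_j$ be the average of $f_j$ over $h_j$.
The rows $\vec{r}_i$ of $\mat{Y}$ agree with those of $\mat{Y}'$ with one exception.
So, for every $j$,
\[
\bar f_j\prec F\coloneqq\frac1m\Bigl(s+1+\bigl|\{i:\norm{\vec{r}_i}^2>1/\Lambda\}\bigr|+\bigl|\{i:n_i>\zeta/\Lambda-1\}\bigr|\Bigr).
\]
By convexity and $\mat{Y}^*\mat{Y}\preceq\mat{X}$, we have $\sum_i(\norm{\vec{r}_i}^2-1)_+^{2\zeta+2}\leq\tr(\mat{X}-\Id)^{2\zeta+2}$.
Thus \eqref{eq:upper} and \eqref{eq:load} give $\E F\prec\omega$.
Now $\xi'$ does not depend on $h_j$, and $|\xi_+|^2$ is at most the average of $|\xi|^2$ over $\epsilon_j$.
Using \eqref{eq:fine} twice, together with Step 2,
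\[
\sum_j\E f_j|\xi_+|^2\prec\sum_j\E\bar f_j|\xi'|^2+\omega\prec\sum_j\E\bar f_j|\xi|^2+\omega\prec\E\bigl[F\norm{\vec{x}}^2\bigr]+\omega\prec\omega.
\]

For the second bound, replace $a_+$ by $a'$ using \eqref{eq:fine}, and average over $h_j$, on which $\gamma-\tilde\gamma$ does not depend.
The sum is then $\prec\omega+m^{-1}\sum_j\E\norm{\mat{L}\tilde\cG'\vec{u}_j}^2$.
By \eqref{eq:resolvent} with tildes,
\[
\sum_j\norm{\mat{L}\tilde\cG'\vec{u}_j}^2\prec\sum_j\norm{\mat{L}\tilde\cG\vec{u}_j}^2+\sum_in_i\norm{\mat{L}\tilde\cG\vec{e}_i}^2\prec s+\sum_in_i\one\{n_i>\zeta/\Lambda\},
\]
where we used $\zeta/\Lambda\prec1$.
The expectation is $\prec m\omega$, which proves \eqref{eq:rare}.

\emph{Step 4: An energy identity.}
Let $\chi_i\in[0,1]$ be weights that depend only on the positions $(h_j)$.
Since $a_i=\theta\sum_{j:h_j=i}\epsilon_j\vec{u}_j^*\vec{x}$, we have $\sum_i\chi_i|a_i|^2=\theta\sum_j\chi_{h_j}\epsilon\,\xi\bar a$.
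The average of $\epsilon\,\xi\bar a$ over $\epsilon$ is $\xi_-\bar a_++\xi_+\bar a_-$.
Substituting \eqref{eq:odd} and taking real parts gives
\[
\zeta\,\E\sum_i\chi_i|a_i|^2=\sum_j\E\,\chi_{h_j}\bigl[\re\pi\,|\xi_+|^2-\re\gamma\,|a_+|^2-2\re\beta\,\re(\xi_+\bar a_+)\bigr].
\]
Let $\mathrm{err}$ denote any quantity of modulus $\prec\omega$.
By \eqref{eq:fine}, Step 2, and \eqref{eq:rare},
\begin{equation}\label{eq:energy}
\zeta\,\E\sum_i\chi_i|a_i|^2+\sum_j\E\,\chi_{h_j}\re\tilde\gamma\,|a_+|^2=\sum_j\E\,\chi_{h_j}\re\pi\,|\xi_+|^2+\mathrm{err}.
\end{equation}
The blocks are exchangeable, so $W\coloneqq\E\norm{\mat{Y}\vec{x}}^2=\zeta\,\E\sum_i|a_i|^2$.

First take $\chi_i=\one\{n_i>\zeta/\Lambda\}$.
The right side of \eqref{eq:energy} is $\mathrm{err}$ by \eqref{eq:rare}, and both terms on the left are nonnegative.
For the other rows, \eqref{eq:gamma} gives
\[
\sum_j\E(1-\chi_{h_j})\re\tilde\gamma\,|a_+|^2\leq\frac2\Lambda\,\E\sum_i(1-\chi_i)n_i|a_i|^2\leq\frac{2W}{\Lambda^2}.
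\]
Hence $\Gamma\coloneqq\sum_j\E\re\tilde\gamma\,|a_+|^2\leq2\Lambda^{-2}W+\mathrm{err}$.

Next take $\chi_i=1$.
By \eqref{eq:pi}, $\re\pi\geq\Lambda^2/5-f_j$, so
\[
\sum_j\E|\xi_+|^2\leq5\Lambda^{-2}(W+\Gamma)+\mathrm{err}\leq15\Lambda^{-4}W+\mathrm{err}.
\]
Finally, \eqref{eq:odd}, \eqref{eq:fine}, \eqref{eq:gamma}, and \eqref{eq:rare} give $\sum_j\E|\xi_-|^2\leq9\Gamma/\Lambda+\mathrm{err}$.
Since
\[
\E\norm{\vec{x}}^2=\sum_j\E(|\xi_+|^2+|\xi_-|^2)+\E\,\vec{x}^*\mat{R}\vec{x},\qquad\E\,\vec{x}^*\mat{X}\vec{x}=W+\E\,\vec{x}^*\mat{R}\vec{x},
\]
we have proved \eqref{eq:goal}.

\emph{Step 5: Conclusion.}
Take $\eta=\omega^{1/(2C_2)}$, where we may assume $C_2\ge1$.
If $c_3$ is small and $\zeta_0$ is large, then $\eta\leq\lambda^2$.
The last term of \eqref{eq:goal} is $\zeta^{C_2}\sqrt\omega$, which is at most one because $d\geq\e^{\zeta/C_1}$.

The equation $(\mat{X}-z\Id)\vec{x}=\vec{v}$ gives $\vec{x}^*\mat{X}\vec{x}\leq\lambda\norm{\vec{x}}^2+\norm{\vec{x}}$.
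Since $\lambda=\Lambda^5$ is small, we can absorb the term $\lambda\norm{\vec{x}}^2$ in \eqref{eq:goal} and obtain $\E\norm{\vec{x}}^2\leq C\Lambda^{-8}$.
For $x\in[0,\lambda]$, we have $\int_0^\lambda\eta\,|x-\sigma-\mathrm{i}\eta|^{-2}\,\mathrm{d}\sigma\geq\arctan1$.
Therefore
\[
\E\,\vec{v}^*\one_{[0,\lambda]}(\mat{X})\vec{v}\leq2\eta\int_0^\lambda\E\norm{\vec{x}}^2\,\mathrm{d}\sigma\leq C\eta\lambda^{-3/5}\leq\eta/\lambda\leq\omega^{1/(4C_2)}.
\]
This is at most $\lambda^{c_3\zeta}+d^{-c_3}$ when $c_3$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}

If $\zeta\geq C_1\log d$, let $\mathcal{E}$ be the event that the spectrum of $\mat{X}$ lies in $J$.
By Proposition~\ref{prop:bulk}, it fails with probability at most $d\,\e^{-c_1\zeta}\leq\e^{-c_1\zeta/2}$, and there is nothing more to prove.

Otherwise, set $\lambda_\star=\lambda_1d^{-2/(c_2\zeta)}$ and $\mathcal{E}=\{\mat{X}\succeq\lambda_\star\Id\}$.
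For large $\zeta_0$, we have $\lambda_\star\geq d^{-c_3}$.
Proposition~\ref{prop:count} shows that $\mathcal{E}$ fails with probability at most $1/d\leq\e^{-\zeta/C_1}$.

Since $\zeta\leq C_1\log d$, we have $\lambda_\star^\zeta\geq d^{-C}$.
The term $d^{-c_3}$ in Proposition~\ref{prop:iso} can therefore be absorbed, giving
\[
\E\one_{[0,\lambda]}(\mat{X})\preceq2\lambda^{c_4\zeta}\Id\qquad\text{for }\lambda_\star\leq\lambda\leq\lambda_1.
\]
Cover $[\lambda_\star,\lambda_1]$ by the intervals $(\lambda/2,\lambda]$ with $\lambda=2^{-n}\lambda_1\geq\lambda_\star$.
On such an interval, $x^{-q}\leq\lambda^{-2q}$.
For $q\leq c_4\zeta/4$, summing over these intervals and using Proposition~\ref{prop:bulk} above $\lambda_1$ yields
\[
\E\bigl[\one_{\mathcal{E}}\mat{X}^{-q}\one_{J^c}(\mat{X})\bigr]\preceq\bigl(4\lambda_1^{c_4\zeta/2}+\lambda_1^{-q}\e^{-c_1\zeta}\bigr)\Id.
\]
If $c_0$ is small, the right side is at most $\e^{-c_0\zeta}\Id$ for all $q\leq c_0\zeta$. \qed

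\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Choose an integer $K\geq3$ with $(\sqrt{K/2}-1)/(\sqrt{K/2}+1)\geq\sqrt r$.
Let $1/x_0,\dots,1/x_t$ be the extreme points of the degree-$t$ Chebyshev polynomial on $[1/K,1/2]$.
By Chebyshev's alternation argument, every polynomial $p$ of degree at most $t$ with $p(0)=1$ satisfies
\begin{equation}\label{eq:cheb}
\max_l|p(1/x_l)|\geq r^{t/2}.
\end{equation}

Take $t+1$ groups of $n=\lfloor\rho m/(\zeta(t+1))\rfloor$ indices, so that $k=(t+1)n\leq\rho d$.
For $j$ in group $l$, put $\ell_j=(x_l-1)/K\in(0,1)$.
Let $\mat{A}=\diag(\ell_j/(1-\ell_j))$ and $\mu=1$, with every point a center.
Then $\mat{U}=\diag(\sqrt{\ell_j})$, and $\mat{X}=\Id+\mat{U}(\mat{\Phi}^*\mat{\Phi}-\Id)\mat{U}$ is positive definite.
Choose the labels so that $\vec{v}$ in \eqref{eq:cg} has all entries equal to $k^{-1/2}$.

Put $D=K\zeta+1$.
A \emph{star} is a set of $D$ columns from one group that share a row of $\mat{S}_1$, all with sign $+1$, and have no other collisions in $\mat{\Phi}$ with each other or with other columns.
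Distinct stars are disjoint.
The indicator of a star in group $l$ is an eigenvector of $\mat{X}$ with eigenvalue $1+\ell_j(D-1)/\zeta=x_l$.
After normalization, its squared inner product with $\vec{v}$ is $D/k$.

As $m\to\infty$, the expected number of stars in each group is
\[
(1+o(1))\,m\binom nD(2m)^{-D}\exp\Bigl(-\bigl(1+D(\zeta-1)\bigr)\frac km\Bigr)\geq(1-o(1))\,m\Bigl(\frac{\rho}{2\e D\zeta(t+1)}\Bigr)^D.
\]
Changing one column of $\mat{\Phi}$ changes the number of stars by at most $2\zeta+2$, so this number has variance $\order(m)$.
With probability tending to one, $\vec{v}$ therefore has squared norm at least $\exp(-C\zeta\log t)$ in each of the $t+1$ eigenspaces.
By \eqref{eq:cg} and \eqref{eq:cheb}, the relative error is at least $r^{t/2}\exp(-C\zeta\log t)$.
This is at least $r^t$ when $\zeta\leq ct/\log t$ and $c$ is small. \qed

\section{Conclusions}

For sketch-and-precondition with a block sparse sign embedding, the sparsity can be chosen from the target accuracy and failure probability alone.
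In exact arithmetic, about $2k$ rows and $\order(\log(2/(\varepsilon\delta)))$ nonzeros per column give any fixed rate above $1/\sqrt2$, down to accuracy $\varepsilon$, on every fixed nonsingular problem.
This supports the Gaussian model of \cite{DEFTW} as a description of the iteration count, even at sparsities where the model fails for the condition number.

Several questions remain.
Our constants are not explicit, so the analysis does not certify a particular value such as $\zeta=8$.
The proofs use the independence of the blocks, and they do not cover the embedding of \cite{DEFTW}, in which the nonzeros may occupy any rows.
The upper and lower bounds on the sparsity differ by a factor $\log\log(1/\varepsilon)$.
Finally, when $\zeta$ is fixed and $\varepsilon\to0$, Theorem~\ref{thm:lower} rules out a dimension-free linear rate.
We do not know whether a number of iterations polylogarithmic in $1/\varepsilon$ suffices in that regime.

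\end{document}
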